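# Proximal resource allocation with data locality under arbitrary bounded loads

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the proximal saddle point dynamics of Goldsztajn, Paganini and Ferragut, a fluid model for joint load balancing, scheduling and right sizing of server clusters. Its global convergence was proved for a constant load and strictly convex costs. We allow any bounded measurable load, any measurable prices between two positive constants, and convex, strictly increasing costs with locally Lipschitz derivatives.**

**We prove that all solutions are bounded and that the difference of any two converges. The limit is zero for the size of each cluster with a strictly convex cost, and for each queue that receives infinite total traffic. Under periodic or almost periodic inputs, every solution approaches a solution of the same kind. We also show that the original implementation by routing fractions can exhibit period doubling, and we give an implementation that keeps the convergence guarantees without knowing the arrival rates.**

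## I. Introduction

Saddle point gradient dynamics [2], [8] turn a convex resource allocation problem into decentralized feedback laws, in which queues act as Lagrange multipliers. Goldsztajn, Paganini and Ferragut [11] combined this method with proximal regularization to control a computing system with data locality. Their main result, [11, Theorem 7], states that every trajectory converges to an optimal equilibrium if the load is constant and the costs are strictly convex.

The theory for constant data has since grown considerably. Regularized saddle flows converge without strict convexity [10], [17], related flows converge exponentially under structural conditions [15], and the method has been adapted to setup delays [16]. However, capacity is adjusted precisely because demand changes, and [11] treats changing loads only by simulation.

What remains of global convergence when the load never settles? Stability of an equilibrium does not answer this, since even a globally exponentially stable system may fail to follow a periodic input [7]. The closest results for time-varying primal-dual dynamics use strict contraction [5], [6], [14] or semicontraction [9], obtained from curvature and rank conditions. Entrainment to small almost periodic inputs follows from input-to-state stability and an exponentially stable linearization [12]. These tools do not cover the dynamics of [11], which may have a continuum of equilibria and arbitrarily slow transients under periodic inputs. Closer in spirit is the work of Baillon and Haraux [4] on subgradient flows with periodic forcing, whose periodic solutions differ by constants. Saddle flows lack that gradient structure: for $\dot x=-y$, $\dot y=x$, the difference of two solutions rotates forever.

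Our main result, Theorem 5, is that for the dynamics of [11] the difference of any two solutions converges under every bounded measurable load. The load need not be periodic, slow or nearly constant. Prices may vary between positive bounds, and the costs are as in [11] except that strict convexity is not required. Taking constant inputs and an equilibrium as one of the solutions gives back the convergence in [11, Theorem 7]. Theorem 8 deduces entrainment to periodic, almost periodic and stationary random inputs.

Section II recalls the model. Section III derives the basic estimates for time-varying inputs, and Section IV proves the convergence theorems. Implementation is discussed in Section V, and Section VI concludes. Supporting proofs are in the Appendix.

## II. Model description and prior work

Tasks of types $i=1,\dots,M$ arrive at rates $\lambda_i\ge0$ to clusters $j=1,\dots,N$. A server of cluster $j$ processes type $i$ at a fixed rate $\mu_{ij}>0$. The controller selects the cluster sizes $s_j$, the routed rates $\lambda_{ij}$ and the service rates $r_{ij}$. The backlog of type $i$ at cluster $j$ is $q_{ij}$, and $\Lambda,R,Q$ denote the corresponding matrices.

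Norms and inner products are Euclidean. We write $[x]^+=\max\{x,0\}$, and $[x]^+_q$ equals $x$ if $q>0$ and $[x]^+$ if $q=0$.

### A. Optimization approach

Throughout the paper, each cost $c_j:\mathbb R_+\to\mathbb R$ is convex, strictly increasing and differentiable, with a locally Lipschitz derivative. It is weighted by a price $\kappa_j>0$, such as the local price of energy.

*Problem 1:* Minimize $\sum_j\kappa_jc_j(s_j)$ subject to
$$\sum_j\lambda_{ij}=\lambda_i,\qquad \sum_i\frac{r_{ij}}{\mu_{ij}}=s_j,\qquad 0\le\lambda_{ij}\le r_{ij}. \tag{1}$$

### B. Proximal saddle point dynamics

In [11] the terms $\frac12\|\Lambda-\alpha\|^2+\frac12\|R-\beta\|^2$ are added to the cost, with auxiliary variables $\alpha,\beta\in\mathbb R^{M\times N}$, and the constraints $\lambda_{ij}\le r_{ij}$ are dualized. Minimizing the Lagrangian in $(\Lambda,R)$ gives
$$\lambda^*_{ij}=[\alpha_{ij}-q_{ij}-u_i]^+,\qquad \sum_j\lambda^*_{ij}=\lambda_i, \tag{2a}$$
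$$r^*_{ij}=[\beta_{ij}+q_{ij}-\theta_j/\mu_{ij}]^+,\qquad \sum_i r^*_{ij}/\mu_{ij}=s_j. \tag{2b}$$
Here $u_i$ and $\theta_j$ are the smallest numbers for which the sums take the stated values. By Appendix A, $(u,\Lambda^*)$ is a Lipschitz function of $(\lambda,\alpha,Q)$, and $(\theta,R^*)$ is a Lipschitz function of $(s,\beta,Q)$.

The state $z=(s,\alpha,\beta,Q)$ evolves in $Z=\{z:s\ge0,\ Q\ge0\}$ according to
$$\dot s_j=[\theta_j-\kappa_jc_j'(s_j)]^+_{s_j}, \tag{3a}$$
$$\dot\alpha_{ij}=\lambda^*_{ij}-\alpha_{ij}, \tag{3b}$$
$$\dot\beta_{ij}=r^*_{ij}-\beta_{ij}, \tag{3c}$$
$$\dot q_{ij}=[\lambda^*_{ij}-r^*_{ij}]^+_{q_{ij}}. \tag{3d}$$
For unit prices this is system (9) of [11], written using Propositions 8 and 9 of that paper.

At an equilibrium we have $\alpha=\Lambda^*$, $\beta=R^*$ and
$$-u_i\le q_{ij},\qquad \mu_{ij}q_{ij}\le\theta_j,\qquad \theta_j\le\kappa_jc_j'(s_j),\qquad \lambda^*_{ij}\le r^*_{ij},$$
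with equality when $\lambda^*_{ij}$, $r^*_{ij}$, $s_j$ and $q_{ij}$, respectively, are positive. These are the optimality conditions of Problem 1, so $(\alpha,\beta,s)$ is optimal with multiplier $Q$.

## III. Time-varying loads and prices

Fix $\lambda_{\max}>0$ and $0<\kappa_{\min}\le\kappa_{\max}$. An *input* is a measurable function
$$h=(\lambda,\kappa):\mathbb R\to[0,\lambda_{\max}]^M\times[\kappa_{\min},\kappa_{\max}]^N.$$
With convergence in $L^1$ on bounded intervals, the inputs form a separable metric space $\mathcal H$. Two inputs are *equivalent* if $\int_0^\infty\|h^1-h^2\|\,dt<\infty$.

A solution is a locally absolutely continuous path in $Z$ that satisfies (2) and (3) almost everywhere, with data $h(t)$. We write (3) as $\dot z=f(z,h)+\xi$, where $f$ is the field without the projections in (3a) and (3d). Then $\xi\ge0$, $\|\xi\|\le\|f\|$, and $\xi$ acts only on those coordinates $s_j,q_{ij}$ that are zero. Relations involving derivatives are meant almost everywhere.

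### A. Differences of solutions

Let $z^1,z^2$ be solutions for the same input. A tilde denotes the value of a quantity along $z^1$ minus its value along $z^2$, with stars omitted. Define $g_j,n_{ij},m_{ij},y_{ij}$ by
$$\dot{\tilde s}_j=\tilde\theta_j-g_j, \tag{4a}$$
$$\dot{\tilde\alpha}_{ij}=\tilde\lambda_{ij}-\tilde\alpha_{ij}=-\tilde q_{ij}-\tilde u_i-n_{ij}, \tag{4b}$$
$$\dot{\tilde\beta}_{ij}=\tilde r_{ij}-\tilde\beta_{ij}=\tilde q_{ij}-\tilde\theta_j/\mu_{ij}-m_{ij}, \tag{4c}$$
$$\dot{\tilde q}_{ij}=\tilde\lambda_{ij}-\tilde r_{ij}-y_{ij}. \tag{4d}$$
The load cancels from the constraints:
$$\sum_j\tilde\lambda_{ij}=0,\qquad\sum_i\tilde r_{ij}/\mu_{ij}=\tilde s_j. \tag{5}$$

That saddle flows do not increase distances is classical [2]. We need the dissipation term by term.

*Proposition 1:* For all $i,j$,
$$\begin{gathered}n_{ij}\tilde\lambda_{ij}\ge0,\qquad m_{ij}\tilde r_{ij}\ge0,\qquad y_{ij}\tilde q_{ij}\ge0,\\ g_j\tilde s_j\ge\kappa_{\min}\big(c_j'(s^1_j)-c_j'(s^2_j)\big)\tilde s_j\ge0.\end{gathered} \tag{6}$$
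Moreover, $\frac{d}{dt}\frac12\|\tilde z\|^2=-D$, where
$$D=\|\tilde\Lambda-\tilde\alpha\|^2+\|\tilde R-\tilde\beta\|^2+\langle n,\tilde\Lambda\rangle+\langle m,\tilde R\rangle+\langle y,\tilde Q\rangle+\langle g,\tilde s\rangle. \tag{7}$$

*Proof:* Let $x^1,x^2$ be the arguments of the bracket in (2b) along the two solutions. Then
$$\tilde r_{ij}=[x^1]^+-[x^2]^+,\qquad m_{ij}=\min\{x^1,0\}-\min\{x^2,0\}.$$
Both are increments of nondecreasing functions, so their product is nonnegative. The same argument applies to $n_{ij}\tilde\lambda_{ij}$. The other inequalities follow from convexity of $c_j$ and from $\tilde\xi_k\tilde z_k\le0$, valid in each coordinate $k$.

By (4b) and (5), $\langle\tilde Q,\tilde\Lambda\rangle=\langle\tilde\alpha-\tilde\Lambda-n,\tilde\Lambda\rangle$. By (4c) and (5), $\langle\tilde\theta,\tilde s\rangle-\langle\tilde Q,\tilde R\rangle=\langle\tilde\beta-\tilde R-m,\tilde R\rangle$. Substituting both in $\langle\tilde z,\dot{\tilde z}\rangle$ gives $-D$. ∎

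The same algebra without $\xi$ shows that $\langle z^1-z^2,f(z^1,h)-f(z^2,h)\rangle\le0$ on $Z$. Also, $f$ is Lipschitz in $h$, uniformly for bounded $z$. Hence solutions for two inputs $h^1,h^2$ satisfy
$$\|\tilde z(t)\|\le\|\tilde z(t_0)\|+C\int_{t_0}^t\|h^1-h^2\|,\qquad t\ge t_0, \tag{8}$$
where $C$ depends only on the model and on a bound for $z^2$. In particular, if $h^k\to h$, then a pointwise limit of uniformly bounded solutions for $h^k$ is a solution for $h$.

### B. Boundedness

*Proposition 2:* Each input and initial condition in $Z$ determine a unique solution for all later times. There exist $\bar z\in Z$ and a set $B=\{z\in Z:\|z-\bar z\|\le\varrho\}$, independent of the input, such that $\frac{d}{dt}\frac12\|z-\bar z\|^2\le-1$ outside $B$.

The proof is in Appendix B. Thus every solution enters $B$ and stays there. Along a solution, $z$, $\theta$ and $R^*$ are bounded Lipschitz functions of time, while $\Lambda^*$ is in general only bounded and measurable. All terms in (4) are bounded, and $\int_0^\infty D\,dt<\infty$.

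## IV. Convergence of the saddle point dynamics

Proposition 1 shows that $\|\tilde z\|$ converges, but it does not prevent $\tilde z$ from drifting forever near a sphere. Excluding this drift is the main task. Below, $C$ denotes constants that may depend on the solutions but not on time.

### A. Arbitrary inputs

Put $b_{ij}=\tilde\alpha_{ij}-\tilde\beta_{ij}$. From (4) and (7),
$$\frac{d}{dt}\frac{\tilde q_{ij}|\tilde q_{ij}|}{2}=|\tilde q_{ij}|\,(b_{ij}+\dot b_{ij}-y_{ij}),\qquad \dot b_{ij}^2\le2D,\qquad|y_{ij}\tilde q_{ij}|\le D. \tag{9}$$

*Lemma 3:* For two solutions with the same input, the following tend to zero as $t\to\infty$:

(a) $\tilde R-\tilde\beta$, $\ c_j'(s_j^1)-c_j'(s_j^2)$ and $\sum_j\tilde\alpha_{ij}$;

(b) $\tilde s_j\tilde\theta_j$;

(c) $\tilde q_{ij}b_{ij}$.

*Proof:* (a) The first two functions are Lipschitz in time. They are square integrable by (6), (7) and the local Lipschitz property of $c_j'$, so they tend to zero. The third solves $\dot x=-x$, by (4b) and (5).

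(b) By (a) and (5), $\tilde s_j=\sum_i\tilde\beta_{ij}/\mu_{ij}+o(1)$ and $\dot{\tilde\beta}\to0$. Hence $\tilde s_j(t+\tau)-\tilde s_j(t)\to0$ for each $\tau>0$, and
$$\int_t^{t+\tau}\tilde s_j\tilde\theta_j=\Big[\tfrac12\tilde s_j^2\Big]_t^{t+\tau}+\int_t^{t+\tau}g_j\tilde s_j\longrightarrow0.$$
Since $\tilde s_j\tilde\theta_j$ is Lipschitz and $\tau$ is arbitrary, (b) follows.

(c) Otherwise there are $t_k\to\infty$ along which $\tilde q_{ij}$ and $b_{ij}$ both have nonzero limits. After passing to a subsequence, $\tilde q_{ij}(t_k+\cdot)$ converges locally uniformly to a bounded function $\psi$ on $\mathbb R$, with $\psi(0)\ne0$. Since $\dot b_{ij}$ is square integrable, $b_{ij}(t_k+\cdot)$ converges locally uniformly to a constant $b_\infty\neq0$.

Integrating (9) and taking limits gives $\frac d{dt}\frac12\psi|\psi|=b_\infty|\psi|$. Thus $\dot\psi=b_\infty$ wherever $\psi\ne0$. Then $|\psi|$ grows without bound in one time direction, a contradiction. ∎

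The next lemma is the key step. Near a limit point of $\tilde z$, motion in the direction of that point is bounded *linearly* by the dissipation, up to boundary terms that vanish at infinity. A related localization near a limit point is used for random products of finitely many contractions [1]. The additional difficulty here is the rotational coupling between primal and dual variables, which Steps 3 and 4 handle.

*Lemma 4:* Let $d$ be a limit point of $\tilde z(t)$ as $t\to\infty$. There exist $\varepsilon>0$ and a function $\eta(t)\to0$ such that
$$\int_{t_1}^{t_2}|\langle d,\dot{\tilde z}\rangle|\,dt\le\eta(t_1)$$
whenever $\|\tilde z-d\|\le\varepsilon$ on $[t_1,t_2]$.

*Proof:* Write $d=(d^s,d^\alpha,d^\beta,d^q)$. Lemma 3 and (5) give
$$\sum_jd^\alpha_{ij}=0,\qquad\sum_id^\beta_{ij}/\mu_{ij}=d^s_j,\qquad d^q_{ij}(d^\alpha_{ij}-d^\beta_{ij})=0. \tag{10}$$
We expand $\langle d,\dot{\tilde z}\rangle$ using the rightmost expressions in (4). By (10), the terms in $\tilde u$ and $\tilde\theta$ cancel, which leaves
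$$\begin{aligned}\langle d,\dot{\tilde z}\rangle={}&-\langle d^\alpha,n\rangle-\langle d^\beta,m\rangle-\langle d^s,g\rangle-\langle d^q,y\rangle\\&+\langle d^q,\tilde\Lambda\rangle-\langle d^q,\tilde R\rangle-\langle d^\alpha-d^\beta,\tilde Q\rangle.\end{aligned} \tag{11}$$

Let $S$ be the finite set consisting of $0$ and all the numbers
$$d^s_j,\quad d^\alpha_{ij},\quad d^\beta_{ij},\quad d^\alpha_{ij}-d^\beta_{ij},\quad d^q_{ij},\quad\mu_{ij}d^q_{ij}.$$
Choose $\delta>0$ so that distinct elements of $S$ are at least $4\delta$ apart. If $v\in S$ is nearest to a real number $x$, then every other element of $S$ is at distance at least $2\delta$ from $x$. Put $\varepsilon=\delta/(4\max\{1,\max_{i,j}\mu_{ij}\})$.

Consider only times at which $\|\tilde z-d\|\le\varepsilon$, and write $O(D)$ for a quantity bounded in absolute value by $CD$. All quantities below are bounded, so an estimate with error $O(D)$ is automatic when $D>\varepsilon^2$. In proving such estimates we may therefore assume $D\le\varepsilon^2$. Then $\|\tilde\Lambda-\tilde\alpha\|\le\varepsilon$ and $\|\tilde R-\tilde\beta\|\le\varepsilon$, which give, respectively,
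$$|n_{ij}+d^q_{ij}+\tilde u_i|\le\delta/2, \tag{12a}$$
$$|\mu_{ij}m_{ij}-\mu_{ij}d^q_{ij}+\tilde\theta_j|\le\delta/2. \tag{12b}$$

*Step 1: the first line of (11).* If $d^\alpha_{ij}\ne0$, then $|\tilde\lambda_{ij}|\ge4\delta-2\varepsilon\ge\delta$, so $|n_{ij}|\le D/\delta$ by (6) and (7). The same reasoning applies to the pairs $(\tilde r_{ij},m_{ij})$, $(\tilde s_j,g_j)$ and $(\tilde q_{ij},y_{ij})$. Hence the first line is $O(D)$.

*Step 2: load balancing.* Fix $i$ and a time, and let $v\in S$ be nearest to $-\tilde u_i$. If $d^q_{ij}\ne v$, then $|n_{ij}|\ge\delta$ by (12a), so $|\tilde\lambda_{ij}|\le D/\delta$. By (5),
$$\sum_jd^q_{ij}\tilde\lambda_{ij}=\sum_j(d^q_{ij}-v)\tilde\lambda_{ij}=O(D).$$

*Step 3: scheduling.* Fix $j$. By (12b), $\tilde r_{ij}=O(D)$ whenever $|\mu_{ij}d^q_{ij}-\tilde\theta_j|\ge\delta$. Taking $v\in S$ nearest to $\tilde\theta_j$, we obtain
$$\sum_id^q_{ij}\tilde r_{ij}=v\tilde s_j+\sum_i(\mu_{ij}d^q_{ij}-v)\frac{\tilde r_{ij}}{\mu_{ij}}=v\tilde s_j+O(D).$$
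Since $v=0$ when $|\tilde\theta_j|<2\delta$, it remains to control $|\tilde s_j|\mathbf 1_{|\tilde\theta_j|\ge2\delta}$.

Take an odd, nondecreasing $C^1$ function $\varphi$ that equals $0$ on $[0,\delta]$ and $1$ on $[2\delta,\infty)$. The function $W_j=\frac12\varphi(\tilde\theta_j)\tilde s_j|\tilde s_j|$ is Lipschitz in time, and
$$\dot W_j=\varphi(\tilde\theta_j)\tilde\theta_j|\tilde s_j|-\varphi(\tilde\theta_j)g_j|\tilde s_j|+\tfrac12\varphi'(\tilde\theta_j)\dot{\tilde\theta}_j\tilde s_j|\tilde s_j|.$$
The second term is $O(D)$ by (7). The third vanishes unless $\delta\le|\tilde\theta_j|\le2\delta$. In that range $\tilde\theta_j$ is at distance at least $\delta$ from all of $S$. Hence $\tilde r_{ij}=O(D)$ for every $i$, and $\tilde s_j=O(D)$ by (5). Since $\dot{\tilde\theta}_j$ is bounded, we conclude that
$$2\delta|\tilde s_j|\mathbf 1_{|\tilde\theta_j|\ge2\delta}\le\dot W_j+CD,\qquad|W_j|\le C|\tilde s_j\tilde\theta_j|. \tag{13}$$

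*Step 4: queues.* The last term of (11) involves only pairs with $d^\alpha_{ij}\ne d^\beta_{ij}$. For such a pair, let $\sigma$ be the sign of $d^\alpha_{ij}-d^\beta_{ij}$, and put $U_{ij}=\frac\sigma2\tilde q_{ij}|\tilde q_{ij}|$. We have $\sigma b_{ij}\ge3\delta$, and $|\dot b_{ij}|\le\delta$ when $D\le\varepsilon^2$. Hence (9) yields
$$2\delta|\tilde q_{ij}|\le\dot U_{ij}+CD,\qquad|U_{ij}|\le C|\tilde q_{ij}b_{ij}|.$$

Integrating the estimates of the four steps over $[t_1,t_2]$ proves the claimed bound with
$$\eta(t)=C\int_t^\infty D+C\sup_{[t,\infty)}\Big(\sum_j|\tilde s_j\tilde\theta_j|+\sum_{i,j}|\tilde q_{ij}b_{ij}|\Big).$$
This tends to zero by Lemma 3. ∎

*Theorem 5:* Let the costs be as in Section II-A, and let $z^1,z^2$ be solutions of (3) for the same input in $\mathcal H$, or for equivalent inputs. Both solutions are bounded, and as $t\to\infty$:

(a) $z^1(t)-z^2(t)$ converges;

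(b) $s^1_j(t)-s^2_j(t)\to0$ if $c_j$ is strictly convex;

(c) $q^1_{ij}(t)-q^2_{ij}(t)\to0$ if $\int_0^\infty\lambda^*_{ij}\,dt=\infty$ along at least one of the solutions.

*Proof:* Boundedness is given by Proposition 2. Suppose first that the inputs coincide.

(a) Take a limit point $d$ of $\tilde z$, with $\varepsilon$ and $\eta$ as in Lemma 4. Since $\frac d{dt}\frac12\|\tilde z-d\|^2=-D-\langle d,\dot{\tilde z}\rangle$, we have
$$\|\tilde z(t)-d\|^2\le\|\tilde z(t_1)-d\|^2+2\eta(t_1)$$
for as long as $\tilde z$ stays in the closed $\varepsilon$-ball around $d$ after time $t_1$. The right side can be made arbitrarily small by the choice of $t_1$. Once it is below $\varepsilon^2$, the path cannot reach the boundary of the ball, so the inequality holds for all $t\ge t_1$. Hence $\tilde z\to d$.

(b) This follows from Lemma 3(a), because $c_j'$ is continuous and strictly increasing and the solutions are bounded.

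(c) Suppose $d^q_{ij}\ne0$. Exchanging the solutions if necessary, assume $d^q_{ij}>0$. We show that $r^1_{ij}+r^2_{ij}$ is integrable, keeping the notation of Lemma 4. By part (a) and Lemma 3(a), (12b) and (13) hold at all late times.

If $\tilde\theta_j(t)<2\delta$, then $\mu_{ij}m_{ij}\ge\delta$ by (12b). The formula for $m_{ij}$ in the proof of Proposition 1 forces $r^2_{ij}=0$. Thus $r^1_{ij}+r^2_{ij}=\tilde r_{ij}\le CD$.

Now let $\tilde\theta_j(t)\ge2\delta$. Since $\tilde\theta_j$ is Lipschitz, there is a fixed $\tau>0$ such that $\tilde\theta_j\ge\delta$ on $[t-\tau,t]$. For large $t$, Lemma 3 gives on this interval
$$\kappa_j|c_j'(s^1_j)-c_j'(s^2_j)|\le\delta/2,\qquad|\tilde s_j|<\delta\tau/4.$$
By (3a), $\dot{\tilde s}_j\ge\delta/2$ at the points of the interval where $s^2_j>0$. Hence $s^2_j$ must vanish somewhere in it. If $t_0$ is its last zero there, then
$$\tilde s_j(t)\ge s^1_j(t_0)+\tfrac\delta2(t-t_0)\ge\tfrac\delta2(t-t_0),\qquad s^2_j(t)\le C(t-t_0).$$
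It follows that $r^1_{ij}+r^2_{ij}\le\mu_{ij}(\tilde s_j+2s^2_j)\le C|\tilde s_j|$ at time $t$.

The two cases and (13) prove integrability. Since $\lambda^*_{ij}\le\dot q_{ij}+r^*_{ij}$ and the queues are bounded, $\lambda^*_{ij}$ is integrable along both solutions. This proves (c).

Finally, consider equivalent inputs. In case (c), label the solutions so that the integral diverges along $z^1$. Let $z^3$ be the solution for $h^1$ with $z^3(t_0)=z^2(t_0)$. The conclusions hold for the pair $(z^1,z^3)$, and by (8),
$$\sup_{t\ge t_0}\|z^3-z^2\|\le C\int_{t_0}^\infty\|h^1-h^2\|.$$
Letting $t_0\to\infty$ shows that $z^1-z^2$ satisfies the Cauchy criterion, and gives (b) and (c). ∎

*Remark 6:* The hypotheses in (b) and (c) cannot be dropped. Take unit prices and service rates. If $M=1$, $N=2$, $c_j(s)=s$ and $\lambda\equiv1$, every split of the load gives an equilibrium with $Q=(1,1)$. If $M=N=1$, $c(s)=s+s^2/2$ and $\lambda\equiv0$, every point $(0,0,0,q)$ with $0\le q\le1$ is an equilibrium.

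### B. Recurrent inputs

Write $h_t=h(t+\cdot)$. We call $h$ *recurrent* if $h_{t_k}\to h$ along some sequence $t_k\to+\infty$ and along some sequence $t_k\to-\infty$. For such inputs we construct one solution that follows the input, and Theorem 5 then describes all the others. The construction is a form of the minimax method of Favard and Zhikov [13], and is carried out in Appendix C.

*Lemma 7:* There are maps $F:\mathcal H\to B$ and $\rho:\mathcal H\to\mathbb R_+$ such that $h^k\to h$ implies
$$\limsup_k\big(\rho(h^k)^2+\|F(h^k)-F(h)\|^2\big)\le\rho(h)^2. \tag{14}$$
The function $t\mapsto\rho(h_t)$ is nonincreasing. If it is constant, then $t\mapsto F(h_t)$ is a solution for $h$.

*Theorem 8:* Let the costs be as in Section II-A, and let $h\in\mathcal H$ be recurrent. Then $z^\circ(t)=F(h_t)$ is a solution. For every solution $z$ with input $h$, or with an equivalent input, there is a vector $d$ such that $z^\circ+d$ is a solution for $h$ and
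$$z(t)-z^\circ(t)-d\to0.$$
In particular:

(a) If $h$ is constant, $z$ converges to an equilibrium, which is primal-dual optimal.

(b) If $h$ is $T$-periodic, $z$ approaches a $T$-periodic solution.

(c) If $h$ is almost periodic in the sense of Bohr, $z$ approaches an almost periodic solution.

(d) If $h$ is random with a shift-invariant law, then it is almost surely recurrent and $z^\circ$ is a stationary process. If all costs are also strictly convex, then $s(t)-s^\circ(t)\to0$ almost surely, so $s(t)$ has a limit law independent of the initial condition.

*Proof:* If $h_{t_k}\to h'$ with $t_k\to-\infty$, Lemma 7 gives
$$\rho(h_t)\le\limsup_k\rho(h_{t_k})\le\rho(h')\qquad\text{for all }t. \tag{15}$$
For recurrent $h$, any shift of $h$ can serve as $h'$. So $\rho(h_t)$ is constant and $z^\circ$ is a solution. By Theorem 5, $z-z^\circ$ has a limit $d$.

Take $t_k\to+\infty$ with $h_{t_k}\to h$. By (14), $z^\circ(t_k+t)\to z^\circ(t)$ for every $t$. Hence $z(t_k+\cdot)\to z^\circ+d$. The inputs of these shifted solutions converge to $h$, so $z^\circ+d$ is a solution for $h$ by (8). Parts (a) and (b) follow from the formula $z^\circ(t)=F(h_t)$ and Section II-B.

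For (c), the uniform closure $H$ of the shifts of $h$ is compact. Every element of $H$ is a uniform limit of shifts of every other, along times tending to either infinity. Thus $h$ is recurrent, and $\rho$ is constant on $H$ by (15). By (14), $F$ is continuous on $H$, hence uniformly continuous. Therefore $F(h_t)$ is almost periodic.

For (d), recurrence follows from Poincaré's theorem, applied to the unit shift and its inverse. By (14), $\rho$ is upper semicontinuous and $F(h)$ depends continuously on the pair $(h,\rho(h))$. So $F$ is Borel measurable and $F(h_t)$ is stationary. Theorem 5(b) gives the last assertion. ∎

*Remark 9:* There is no convergence rate valid for all periodic inputs. In the second example of Remark 6, use a continuous 1-periodic price with range $[1,2]$. The queue is nonincreasing, so it is constant along a periodic solution. If this constant is positive, then $s=\beta=0$, and (3a) forces $q\le1$.

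For $0<\epsilon<1$, the point $(0,0,0,1+\epsilon)$ is a constant solution for the price $\max\{\kappa,1+\epsilon\}$. By (8), the solution for $\kappa$ starting there moves at most $Ck\epsilon\,\omega(\epsilon)$ in $k$ periods, where $\omega(\epsilon)$ is the measure of $\{t\in[0,1]:\kappa(t)<1+\epsilon\}$. Halving its distance to the periodic solutions within $k$ periods thus requires $k\ge1/(2C\omega(\epsilon))$. A suitable $\kappa$ makes $\omega(\epsilon)$ vanish as fast as desired as $\epsilon\to0$.

## V. Implementation

Rule (2a) uses the current arrival rates, which a dispatcher usually does not know. We examine the remedy proposed in [11] and then give an alternative.

### A. Routing fractions

In [11, Section V], the variables $\alpha_{ij}$ are replaced by $\gamma_{ij}=\alpha_{ij}/\lambda_i$. With $\pi$ the projection onto the unit simplex and the subscript $i$ denoting a row, (2a) and (3b) become
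$$P_i=\pi(\gamma_i-Q_i/\lambda_i),\qquad\dot\gamma_i=P_i-\gamma_i,\qquad\Lambda^*_i=\lambda_iP_i. \tag{16}$$
The ratios $Q_i/\lambda_i$ are then estimated from delays. For a constant load, (16) is equivalent to the original rule. For a varying load it is not, and Theorems 5 and 8 can fail for it even when the ratios are exact.

*Proposition 10:* Take $M=1$, $N=2$, $\mu_{11}=\mu_{12}=\mu$, $c_j(s)=s^2/2$ and unit prices. Let $T=2\pi/\sqrt3$, and let the load be $T$-periodic, equal to $K$ on $[0,2T/3)$ and to $1$ on $[2T/3,T)$. For every sufficiently small $\mu>0$ there is $K\in(6,7)$ such that the system with rule (16) has both a $T$-periodic solution and a $2T$-periodic solution whose cluster sizes are not $T$-periodic.

The difference of these two solutions does not converge. The proof, in Appendix D, uses parametric resonance, a mechanism also studied for a different primal-dual scheme in [3].

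### B. A buffer at the dispatcher

Since Theorem 5 allows any bounded load, the dispatcher can reshape the arrivals into a flow whose rate it knows. Let $X_i(t)$ be the amount of type $i$ work that arrives in $(0,t]$. It may be any finite, nondecreasing, right-continuous function with $X_i(0)=0$, such as a Poisson sample path. Work is treated as divisible.

Fix $\tau>0$. The dispatcher stores arrivals in a buffer $w_i$ and releases them at rate $\ell_i$:
$$w_i(t)=w_i(0)+X_i(t)-\int_0^t\ell_i,\qquad\ell_i=\min\{w_i/\tau,\lambda_{\max}\}.$$
It then runs (2) and (3) with $\ell$ in place of $\lambda$. This requires no estimate of rates or delays. The buffer stays bounded if arrivals have a rate of at most $\lambda_{\max}$.

*Corollary 11:* For given arrivals and prices, the conclusions of Theorem 5 hold for any two initial conditions $(w(0),z(0))\in\mathbb R_+^M\times Z$. Suppose also that arrivals have a rate $\lambda$, and that $(\lambda,\kappa)\in\mathcal H$ is constant, $T$-periodic, almost periodic or stationary. Then the corresponding part of Theorem 8 holds with input $(\ell^\circ,\kappa)$, where
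$$\ell^\circ(t)=\int_0^\infty e^{-v}\lambda(t-\tau v)\,dv.$$
In the constant case $\ell^\circ=\lambda$, so the limit solves Problem 1.

*Proof:* The difference of two buffer contents is absolutely continuous. Since $\ell_i$ is nondecreasing in $w_i$, we have $\frac d{dt}|\tilde w_i|=-|\tilde\ell_i|$. Hence $\int_0^\infty|\tilde\ell_i|\le|\tilde w_i(0)|$, so the two inputs are equivalent and Theorem 5 applies.

The function $\ell^\circ$ is the release rate for $w(0)=\tau\ell^\circ(0)$. Thus $(\ell,\kappa)$ is equivalent to $(\ell^\circ,\kappa)$. The latter inherits each of the four listed properties from $(\lambda,\kappa)$, so Theorem 8 applies. ∎

## VI. Conclusions

We extended the global convergence theorem of [11] from constant loads to all bounded measurable loads, with prices varying between positive bounds and costs that need not be strictly convex. In the fluid model, the initial condition has no lasting effect beyond a constant offset. This offset vanishes for the sizes of clusters with strictly convex costs and for queues that receive infinite total traffic. The property can be lost when the dispatcher works with routing fractions, and is preserved when it uses a buffer.

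We do not claim that the limiting regime minimizes cost when the input varies. Bounding its excess cost, and treating discrete servers with random service times, are left open.

## Appendix

### A. Projection onto a simplex

For $a\ge0$ and positive weights $\nu_k$, the inequality $\sum_k\nu_k^{-1}[x_k-\theta/\nu_k]^+\le a$ holds exactly when $\sum_{k\in I}(x_k/\nu_k-\theta/\nu_k^2)\le a$ for every nonempty index set $I$. Its smallest solution is therefore
$$\theta=\max_{I\ne\emptyset}\frac{\sum_{k\in I}x_k/\nu_k-a}{\sum_{k\in I}\nu_k^{-2}},$$
and this value gives equality. It is a Lipschitz function of $(a,x)$, in agreement with [11, Proposition 10]. This covers both thresholds in (2).

### B. Proof of Proposition 2

*Proof:* Let $\Gamma$ act on the $s$ and $Q$ coordinates of a path by the reflection $x(t)\mapsto x(t)+\max_{t_0\le t'\le t}[-x(t')]^+$. Solutions are the fixed points of $z\mapsto\Gamma\big(z(t_0)+\int_{t_0}^{\cdot}f(z,h)\big)$. The map $\Gamma$ is Lipschitz in the supremum norm, and $f$ is locally Lipschitz in $z$, uniformly in $h$. The contraction principle gives local existence and uniqueness.

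Let $\bar r_{ij}=\lambda_{\max}+1$, $\bar s_j=\sum_i\bar r_{ij}/\mu_{ij}$ and $\bar z=(\bar s,0,\bar R,0)$. Since (2b) is a projection onto $\mathbb R_+$,
$$(r^*_{ij}-\bar r_{ij})(\beta_{ij}+q_{ij}-\theta_j/\mu_{ij}-r^*_{ij})\ge0.$$
Summing gives $\langle\theta,s-\bar s\rangle\le\langle R^*-\bar R,\beta+Q-R^*\rangle$. We also have $\langle\xi,z-\bar z\rangle\le0$ and $\lambda^*_{ij}-\bar r_{ij}\le-1$. Using convexity of the costs, we obtain
$$\begin{aligned}\frac d{dt}\frac12\|z-\bar z\|^2\le{}&\sum_j\kappa_j\big(c_j(\bar s_j)-c_j(s_j)\big)-\|R^*-\beta\|^2\\&-\sum_{i,j}q_{ij}+\tfrac12\|\Lambda^*\|^2-\tfrac12\|\alpha\|^2.\end{aligned}$$

Every term on the right is bounded above. Each $c_j$ tends to infinity, being convex and strictly increasing, and $R^*$ is bounded when $s$ is. Hence the right side tends to $-\infty$ as $\|z\|\to\infty$ in $Z$, uniformly in the input. This gives $B$ and global existence. ∎

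### C. Proof of Lemma 7

*Proof:* Let $A(h)$ be the set of values at time zero of solutions $\mathbb R\to B$ for $h$. Solutions in $B$ have a common Lipschitz constant. The Arzelà–Ascoli theorem and (8), applied to solutions started in $B$ at times $-k$, show that $A(h)$ is nonempty. The same argument shows that if $h^k\to h$ and $x^k\in A(h^k)$, then all limit points of $x^k$ lie in $A(h)$. In particular, $A(h)$ is compact.

The function $p\mapsto\max_{x\in A(h)}\|p-x\|^2$ is the sum of $\|p\|^2$ and a convex function. Let $F(h)$ be its unique minimizer and $\rho(h)^2$ its minimum. Projection onto the convex set $B$ does not increase this function, so $F(h)\in B$. Strong convexity gives
$$\rho(h^k)^2+\|F(h)-F(h^k)\|^2\le\max_{x\in A(h^k)}\|F(h)-x\|^2.$$
The statement about limit points now yields (14).

For $t_0<t$, the flow from time $t_0$ to time $t$ is nonexpansive and maps $A(h_{t_0})$ onto $A(h_t)$. The image of $F(h_{t_0})$ is therefore within $\rho(h_{t_0})$ of every point of $A(h_t)$, so $\rho(h_t)\le\rho(h_{t_0})$. If equality holds, uniqueness of the minimizer shows that this image is $F(h_t)$. ∎

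### D. Proof of Proposition 10

*Proof:* For $M=1$ we have $r^*_{1j}=\mu s_j$ and $\theta_j=\mu(\beta_{1j}+q_{1j}-\mu s_j)$. While all cluster sizes, queues and routing fractions are positive, the system is affine in its state.

We first construct a symmetric solution, with $\gamma=(\frac12,\frac12)$. Each cluster then obeys
$$\dot q=\lambda/2-\mu s,\qquad\dot s=\mu(\beta+q-\mu s)-s,\qquad\dot\beta=\mu s-\beta.$$
The characteristic polynomial is $(p+1)\chi(p)$ and the transfer function from $\lambda/2$ to $s$ is $\mu/\chi(p)$, where
$$\chi(p)=p(p+1)+\mu^2+\frac{\mu^2p^2}{p+1}.$$
We have $\chi(0)\ne0$. At the harmonics $p=\mathrm i\sqrt3k$ with $k\ne0$, and for $\mu\le\frac12$,
$$|\chi(p)|\ge|p|^2-\mu^2(1+|p|)\ge|p|^2/2.$$
Hence there is a unique $T$-periodic solution. With $\bar\lambda$ the mean load, its Fourier series gives $s=\bar\lambda/(2\mu)+O(\mu)$. Then $\dot q=O(1)$, and averaging the equations gives $q=\bar\lambda/(2\mu^2)+O(1)$. Both are positive for small $\mu$, uniformly in $K\in[6,7]$. This is the $T$-periodic solution of the statement.

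Next consider the differences between the clusters,
$$x=\big(\lambda(\gamma_{11}-\gamma_{12}),\ q_{11}-q_{12},\ s_1-s_2,\ \beta_{11}-\beta_{12}\big).$$
Between changes of the load, $\dot x=Gx$ with
$$G=\begin{bmatrix}0&-1&0&0\\1&-1&-\mu&0\\0&\mu&-1-\mu^2&\mu\\0&0&\mu&-1\end{bmatrix}.$$
When the load rises, $x$ is multiplied by $J=\operatorname{diag}(K,1,1,1)$, and when it falls, by $J^{-1}$. The map over one period is thus $\Phi=e^{TG/3}J^{-1}e^{2TG/3}J$.

At $\mu=0$, the matrix $G$ is block diagonal, with lower block $-I$. Its upper block $G_0$ has eigenvalues $(-1\pm\mathrm i\sqrt3)/2$, so $e^{TG_0/3}=e^{-T/6}(G_0+I)$ and $e^{2TG_0/3}=e^{-T/3}G_0$. The upper block of $\Phi$ is then
$$e^{-T/2}\begin{bmatrix}-K&1-1/K\\0&-1/K\end{bmatrix},$$
and
$$\det(I+\Phi)=(1-Ke^{-T/2})(1-e^{-T/2}/K)(1+e^{-T})^2.$$
Since $e^{T/2}=6.13\ldots$, this is positive at $K=6$ and negative at $K=7$. The signs persist for small $\mu>0$, so $\Phi$ has eigenvalue $-1$ for some $K\in(6,7)$.

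An eigenvector gives a nonzero solution with $x(t+T)=-x(t)$. If $x_3$ vanished identically, the fourth equation and antiperiodicity would give $x_4\equiv0$. The third and second equations would then give $x_2\equiv0$ and $x_1\equiv0$, a contradiction.

Add the corresponding perturbation, with opposite signs at the two clusters, to the symmetric solution. For a small enough amplitude, all sizes, queues and fractions remain positive, so the result is an exact solution. It is $2T$-periodic, and $s_1-s_2$ is a nonzero multiple of $x_3$, which is not $T$-periodic. ∎
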